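# Generalization in decision trees: Is one leaf enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Bartlett, Lee and Mason used margin theory to bound the error of a decision tree of depth at most $d$, consistent with $m$ examples, by $O\big((N_{\rm eff}V\log^2 m\log d/m)^{1/2}\big)$. Here $V$ is the VC-dimension of the node tests and $N_{\rm eff}$ is the effective number of leaves. We give a short argument that uses no margins: it separates the heaviest leaf from the rest of the tree and subtracts two probabilities. The resulting bound is $O\big((N_{\rm eff}V\log m/m)^{1/2}+d_1V\log m/m\big)$, where $d_1$ is the depth of that leaf. It implies the published bound whenever $d^2V=O(m\log d)$, and for every tree to which the original argument applies.

Some restriction is necessary. We show that the published statement, which has none, is false for very deep trees, and that our second term has the right order.

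# 1 INTRODUCTION

A large decision tree can generalize well if the training data is spread unevenly over its leaves. Golea, Bartlett, Lee and Mason [4] measure this by an effective number of leaves $N_{\rm eff}$, defined in Section 3. Their main result (Theorem 3 of [4]) asserts that, with probability at least $1-\delta$, every tree $T$ of depth at most $d$ that is consistent with $m$ random examples satisfies

$$\mathbf P_{\mathcal D}[T(x)\ne y]\le c\,(N_{\rm eff}B)^{1/2},\qquad B=\frac{V\ln^2m\,\ln d}{m},\tag{1}$$

where $V$ is the VC-dimension of the node tests and $c$ depends only on $\delta$.

To see why a short proof should exist, suppose that the tree has $N$ leaves and that a fraction $r$ of the sample misses the heaviest one. Then $N_{\rm eff}$ lies between $1+Nr$ and $1+2Nr$, so it is enough to distinguish one leaf from all the others. That leaf is described by a single path. The others may need the whole tree to describe them, but they have frequency $r$, so their sampling fluctuations are of order $(NrV/m)^{1/2}$, up to a logarithm. This is the quantity in (1).

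The path also has a cost, which is missing from (1). **As printed, Theorem 3 of [4] is false, so we cannot prove it without qualification.** We prove a bound for all consistent trees that includes this cost. It gives (1) under a condition weaker than the one that the proof in [4] uses tacitly, and we show that this condition is sharp.

The proof in [4] writes the tree as a thresholded convex combination, bounds the VC-dimension of conjunctions, and extends the margin theorem of Schapire *et al* [12] to several base classes by random approximation. It needs the fast-rate form of that extension, whose proof is omitted. It then estimates the mass of the light leaves, optimizes the margin, and treats one case separately with a VC bound for trees with $N$ leaves. We keep only the last ingredient, in relative form, and we prove it in full.

Margin methods were developed further in [6, 8]. The closest work in spirit is that of Mansour and McAllester [7], who bound the error of an unbalanced tree by splitting it into subtrees and accounting for the data that reaches each. Bartlett and Mendelson [2] give a leaf-by-leaf bound using Gaussian complexities. We know of no earlier reduction of (1) to a single leaf, and no earlier counterexample.

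Section 2 proves the one probabilistic estimate we need. Section 3 deduces the bounds for decision trees, and Section 4 gives the counterexamples.

# 2 DEVIATIONS IN TERMS OF THE NUMBER OF LEAVES

Throughout, $\mathcal U$ is a class of boolean tests on a set $X$, with VC-dimension $1\le V<\infty$. A tree is a finite binary tree with a test from $\mathcal U$ at each internal node. The sample $S$ consists of $m\ge2$ independent draws from an arbitrary distribution $\mathcal D$ on $X\times\{-1,1\}$. We write $\mathbf P_{\mathcal D}$ and $\mathbf P_S$ for true and empirical probabilities, and make the usual measurability assumptions. Fix $\delta\in(0,1)$ and put

$$\lambda=V\ln(2m+1)+\ln(32/\delta),\qquad b=8\lambda/m.$$

We quote two classical facts.

* *Sauer's lemma* [11]: $\mathcal U$ has at most $(n+1)^V$ distinct restrictions to any $n$ points.
* *Hoeffding's inequality* [5]: for $s>0$, a sum of at most $n$ independent uniform signs exceeds $s\sqrt n$ in absolute value with probability at most $2e^{-s^2/2}$.

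Call $A\subseteq X\times\{-1,1\}$ a *$k$-leaf event* if, for some tree with $k$ leaves, membership of $(x,y)$ in $A$ is determined by $y$ and the leaf that $x$ reaches.

The following is a form of the Vapnik–Chervonenkis relative deviation inequality (see [1], and [3, 10] for two-sided versions), and we claim no novelty for it. The proof is the double sample argument of [13]. Taking square roots, a classical device for binomial tails [9], lets it handle both directions at once.

**Theorem 1** *With probability at least $1-\delta$, for all $k\ge1$ and all $k$-leaf events $A$,*

$$\left|\sqrt{\mathbf P_{\mathcal D}[A]}-\sqrt{\mathbf P_S[A]}\right|\le\sqrt{kb}.$$

**Proof:** Let $\beta_k$ be the probability of failure for a given $k$. Put $s=\sqrt{2k\lambda}$, so that $s^2\ge2$ and $\sqrt{kb}=2s/\sqrt m$. Draw a second, independent sample $S'$ of size $m$. For an event $A$, let $a$ and $a'$ count the examples of $S$ and $S'$ that lie in $A$, and let $\mu=m\mathbf P_{\mathcal D}[A]$. Failure for $A$ means that $|\sqrt a-\sqrt\mu|>2s$.

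For fixed $A$, we have $|\sqrt{a'}-\sqrt\mu|\le|a'-\mu|/\sqrt\mu$ and $\operatorname{Var}a'\le\mu$. By Chebyshev's inequality, $|\sqrt{a'}-\sqrt\mu|\le s$ with probability at least $1/2$. (This is trivial if $\mu=0$.) Condition on $S$ and apply this to a failing event. It follows that, with probability at least $\beta_k/2$, some $k$-leaf event has $|\sqrt a-\sqrt{a'}|>s$, and hence

$$|a-a'|>s\big(\sqrt a+\sqrt{a'}\big)\ge s\sqrt{a+a'}.$$

Now exchange the $i$th examples of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves their joint distribution. Given the original $2m$ examples and an event $A$, the sum $a+a'$ is fixed, and $a-a'$ is a sum of at most $a+a'$ independent uniform signs. So $|a-a'|>s\sqrt{a+a'}$ has probability at most $2e^{-k\lambda}$.

The restriction of a $k$-leaf event to the $2m$ examples is determined by the shape of the tree (at most $4^{k-1}$ choices), the restrictions of its tests (at most $(2m+1)^{Vk}$ choices), and a subset of $\{-1,1\}$ at each leaf ($4^k$ choices). By the union bound,

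$$\beta_k\le 2\cdot4^{2k-1}(2m+1)^{Vk}\cdot2e^{-k\lambda}=(\delta/2)^k.$$

Hence $\sum_k\beta_k\le\delta$. ∎

The rest of the upper bound is deterministic. We apply Theorem 1 to two events whose difference is the set of mistakes of the tree.

# 3 DECISION TREES

A decision tree $T$ has a label $\sigma_i\in\{-1,1\}$ at each leaf $i=1,\dots,N$, and $T(x)$ is the label of the leaf reached by $x$. Suppose first that $T$ is consistent with $S$. Let $P_i$ be the fraction of $S$ that reaches leaf $i$, and number the leaves so that $P_1$ is largest. Let $d_i$ be the depth of leaf $i$. Let $d$ be an upper bound on these depths, with $d\ge2$ so that $B>0$.

The effective number of leaves is defined in [4] as

$$N_{\rm eff}=N\Big(1-\sum_i(P_i-1/N)^2\Big)=1+N\Big(1-\sum_iP_i^2\Big).$$

Since $P_1^2\le\sum_iP_i^2\le P_1$,

$$N(1-P_1)\le N_{\rm eff}-1\le2N(1-P_1).\tag{2}$$

**Theorem 2** *With probability at least $1-\delta$, all decision trees $T$ consistent with $S$ satisfy*

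$$\mathbf P_{\mathcal D}[T(x)\ne y]\le5\sqrt{N_{\rm eff}\,b}+d_1b.\tag{3}$$

*In particular, for any constant $K$, the bound (1) holds, with $c$ depending only on $\delta$ and $K$, for all such trees with*

$$d_1^2\,V\le K\,m\,N_{\rm eff}\ln d.\tag{4}$$

**Proof:** Assume the conclusion of Theorem 1, and consider the events

$$A=\{x\text{ misses leaf }1,\text{ or }y\ne\sigma_1\},\qquad R=\{x\text{ misses leaf }1,\text{ and }T(x)=y\}.$$

Then $R\subseteq A$, and $A\setminus R$ is the event $T(x)\ne y$. By consistency, both $A$ and $R$ have empirical probability $r=1-P_1$.

The tree $T$ shows that $R$ is an $N$-leaf event. Collapsing each subtree that hangs off the path to leaf 1 into a single leaf shows that $A$ is a $k$-leaf event, with $k=d_1+1\le N$. So Theorem 1 gives

$$\mathbf P_{\mathcal D}[A]\le r+2\sqrt{rkb}+kb,\qquad\mathbf P_{\mathcal D}[R]\ge r-2\sqrt{rNb},$$

where the second inequality uses $p\ge r+2\sqrt r(\sqrt p-\sqrt r)$ for $p\ge0$. Subtracting, and using $k\le N$ and (2),

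$$\mathbf P_{\mathcal D}[T(x)\ne y]\le4\sqrt{rNb}+kb\le4\sqrt{N_{\rm eff}\,b}+b+d_1b.$$

If $b\le1$, then $b\le\sqrt{N_{\rm eff}\,b}$ and (3) follows. If $b>1$, then (3) is trivial.

For the second statement, put $c_0=24+16\ln(32/\delta)$, so that $b\le c_0V\ln m/m\le3c_0B$. Condition (4) says exactly that $d_1V\ln m/m\le(KN_{\rm eff}B)^{1/2}$. So (3) gives (1) with $c=5\sqrt{3c_0}+c_0\sqrt K$. ∎

Since $N_{\rm eff}\ge1$, condition (4) holds with $K=1$ for *all* trees of depth at most $d$ as soon as $m\ge d^2V/\ln d$. It also holds at any depth, with $K=2V$, if every leaf contains a training example. In that case $1-P_1\ge(N-1)/m$, so (2) gives $mN_{\rm eff}\ge N(N-1)\ge d_1^2$. Thus, for a fixed class $\mathcal U$ and trees without empty leaves, (1) is true with a constant that depends on $\mathcal U$.

Condition (4) also covers every tree handled by the argument in [4]. That argument chooses the margin

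$$\theta=\left(\frac{\bar d^{\,2}B'}{2N_{\rm eff}}\right)^{1/4},\qquad \bar d=\sum_iP_id_i,$$

where $B'$ is a constant multiple of $B$. If $\theta<(\bar d/N)^{1/2}$, it appeals to the VC bound; in this case $N^2B'<2N_{\rm eff}$. Otherwise, it substitutes $\theta$ into an inequality derived for $\theta<P_1$, without checking that restriction. Since $\bar d\ge P_1d_1$, the restriction forces $d_1^2B'<2N_{\rm eff}$. So both cases require $d_1^2B'<2N_{\rm eff}$, which is more restrictive than (4) by a factor of order $\ln^2m\ln^2d$.

The same two events handle trees with training error $\hat\epsilon=\mathbf P_S[T(x)\ne y]<1$. As in [4], let $P_i$ now be the fraction of the *correctly classified* examples that reach leaf $i$. Define $N_{\rm eff}$ and leaf 1 from these numbers, so that (2) still holds.

**Theorem 3** *With probability at least $1-\delta$, all decision trees $T$ with $\hat\epsilon<1$ satisfy*

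$$\mathbf P_{\mathcal D}[T(x)\ne y]\le\hat\epsilon+4\sqrt{(N_{\rm eff}+d_1)\,b}.$$

**Proof:** Take $A$, $R$ and $k$ as before. Now $r=\mathbf P_S[R]=(1-\hat\epsilon)(1-P_1)$, so $Nr\le N_{\rm eff}-1$, and $\mathbf P_S[A]=r+\hat\epsilon\le1$. We may assume that $kb\le1$, since otherwise the bound exceeds 1. Theorem 1 gives

$$\mathbf P_{\mathcal D}[A]-\mathbf P_{\mathcal D}[R]\le\big(r+\hat\epsilon+3\sqrt{kb}\big)-\big(r-2\sqrt{rNb}\big)\le\hat\epsilon+\sqrt{13(k+Nr)b},$$

by the Cauchy–Schwarz inequality. Finally, $k+Nr\le N_{\rm eff}+d_1$. ∎

Hence (1) is true for all consistent trees once $N_{\rm eff}$ is replaced by $N_{\rm eff}+d_1$. If $P_1\le1/2$, this changes only the constant, since then $d_1<N\le2N_{\rm eff}$.

Theorem 4 of [4] states the bound $\hat\epsilon+c(N_{\rm eff}B)^{1/3}$ for inconsistent trees. Our Theorem 3 has exponent $1/2$ in place of $1/3$, and implies that bound whenever $d_1^3B\le N_{\rm eff}^2$. Indeed, we may assume that $N_{\rm eff}B\le1$, and then both $(N_{\rm eff}B)^{1/2}$ and $(d_1B)^{1/2}$ are at most $(N_{\rm eff}B)^{1/3}$.

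# 4 DEEP TREES AS COUNTEREXAMPLES

Let $X=(0,1)$, and let $\mathcal U$ consist of the indicators of unions of at most $v$ intervals, so that $V=2v$. A *chain* of depth $d$ applies $d$ such tests in turn. It outputs $-1$ as soon as one succeeds, and $+1$ if all fail.

**Theorem 4** *Let $x$ be uniform on $(0,1)$ and let $y=1$ always.*

*(a) Take $v=1$ and $d=m+1$. For every sample, there is a consistent tree of depth at most $d$ with $N_{\rm eff}=1$ and $\mathbf P_{\mathcal D}[T(x)\ne y]=1$.*

*(b) Fix $\eta\in(0,1)$. With probability tending to 1 as $m\to\infty$, for all $d$ and $v$ with $dV\le m^{1-\eta}$, there is a consistent tree of depth $d$ with $N_{\rm eff}=1$, $d_1=d$ and*

$$\mathbf P_{\mathcal D}[T(x)\ne y]\ge\frac{\eta}{10}\cdot\frac{dV\ln m}{m}.$$

**Proof:** If the intervals of a chain contain no training point, then the whole sample reaches the leaf labelled $+1$. The chain is then consistent and has $N_{\rm eff}=1$, and its error is the length of the union of its intervals. For (a), use the open gaps into which the training points cut $(0,1)$, of which there are at most $m+1$.

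For (b), divide $(0,1)$ into $n=\lceil4m/(\eta\ln m)\rceil\le5m/(\eta\ln m)$ intervals of equal length. The number $W$ of these that contain no training point has mean

$$\mathbf EW=n(1-1/n)^m\ge ne^{-2m/n}\ge4m^{1-\eta/2}/\ln m.$$

The events that two given intervals are empty are negatively correlated, since $(1-2/n)^m\le(1-1/n)^{2m}$. So $\operatorname{Var}W\le\mathbf EW$. By Chebyshev's inequality, $W\ge\mathbf EW/2\ge m^{1-\eta}$ with probability tending to 1. We can then give each of $d$ tests its own $v$ empty intervals. The resulting chain has error $dv/n\ge\eta dV\ln m/(10m)$. ∎

In part (a), $\mathcal U$ and $\mathcal D$ are fixed and $N_{\rm eff}B=O(\ln^3m/m)\to0$, while the error is 1. This refutes Theorems 3 and 4 of [4] as printed, even if their constants may depend on $\mathcal U$ and $\mathcal D$.

Part (b) matches the term $d_1b$ in (3) up to a constant factor, for fixed $\delta$ and $\eta$. Its lower bound equals $(N_{\rm eff}B)^{1/2}$ multiplied by

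$$\frac{\eta}{10}\left(\frac{d^2V}{m\ln d}\right)^{1/2}.$$

So for these classes, in the range $dV\le m^{1-\eta}$, the bound (1) holds with a uniform constant if and only if $d^2V/(m\ln d)$ stays bounded. Theorem 2 proves it in all of those cases.

Forbidding empty leaves does not restore (1) with a constant independent of $\mathcal U$. Keep $x$ uniform, let $y=-1$ exactly when $x<m^{-1/2}$, and take $v=\lceil4\sqrt m\rceil+1$. With probability tending to 1, the training points are distinct and the number $j$ of negative ones lies in $[\sqrt m/2,2\sqrt m]$. Form a chain of depth $j$ in which each test consists of one negative point and at most $v-1$ gaps. Since $j(v-1)\ge m+1$, we can use every negative point and every gap. This chain is consistent, has no empty leaf, and has error $1-m^{-1/2}$. But (2) gives $N_{\rm eff}\le1+2(j+1)j/m=O(1)$, so the right side of (1) is $O(m^{-1/4}\ln^{3/2}m)$.

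# 5 CONCLUSIONS

Up to a factor of two, the effective number of leaves records only the size of a tree and the fraction of the data that misses its heaviest leaf. Bounds in terms of $N_{\rm eff}$ therefore follow from one symmetrization argument and one subtraction. This route saves logarithmic factors for consistent trees, improves the exponent for inconsistent ones, and exposes a necessary term for the depth of the heaviest leaf.

We have not used or re-examined the general margin theorem of [4] or its application to DNF formulae. Our counterexamples concern only the step from that theorem to the bounds for trees.

### References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[2] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

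[3] C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 85:45–70, 2019. arXiv:1310.5796.

[4] M. Golea, P. L. Bartlett, W. S. Lee, and L. Mason. Generalization in decision trees and DNF: Does size matter? In *Advances in Neural Information Processing Systems 10*, pages 259–265, 1998.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

[7] Y. Mansour and D. McAllester. Generalization bounds for decision trees. In *Proc. 13th COLT*, pages 69–74, 2000.

[8] L. Mason, P. L. Bartlett, and M. Golea. Generalization error of combined classifiers. *Journal of Computer and System Sciences*, 65:415–438, 2002.

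[9] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[10] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[11] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[12] R. E. Schapire, Y. Freund, P. L. Bartlett, and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26:1651–1686, 1998.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.
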